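\documentclass[12pt]{article}

\usepackage{latexsym,amsmath,amssymb,amsfonts}

\def\smskip{\par\vskip 5 pt}
\def\QED{\hfill $\Box$\smskip}
\def\ii{\mathrm{i}}
\def\dist{\mathop{\rm dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\begin{center}

{\Large \bf A Sharp Stepsize Bound for Stationary Linear Methods}

\vspace{5pt}

{\Large \bf in Optimization Problems with Changing Constraints}

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{25pt}

\hrule

\vspace{10pt}

{\bf Abstract:} We consider minimization of a convex function with an $L$-Lipschitz gradient
over an affine set. The set is described at each iteration by a different normalized system of
equations with condition number at most $\chi$. We study stationary linear methods: they store
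finitely many vectors, make one gradient or proximal evaluation per iteration, and have fixed
coefficients apart from a constant stepsize. We prove that, for large $\chi$, each such method can
converge on all these problems only if its stepsize is $O(L^{-1}\chi^{-3/2})$. The constant depends
on the method, and if the update is not affine in the Gram matrix of the constraints, convergence is
understood uniformly over the sequences of constraints. We also prove that gradient tracking attains
this order. The negative result already holds for agents with scalar quadratic costs on changing
connected 4-regular graphs. Hence, no method of this class has a network-independent stepsize under
changing topology.

{\bf Key words:} Convex optimization, changing constraints, primal-dual method, gradient tracking,
multi-agent optimization, stepsize bounds.

\vspace{10pt}

\hrule

\vspace{10pt}

{\em MS Classification:} {65K05, 90C25, 68W15, 93A14}


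\section{Introduction}\label{sc:1}

An affine set has many descriptions by linear equations, and an iterative method for the problem
$$
\min_{x\in D} \to f(x), \quad D=\{x \ | \ Ax=b\},
$$
may have access to only one of them at a time. The main example is a system of agents who must agree
on a common decision. Every connected communication graph describes the same consensus subspace, and
the graph changes from one iteration to the next.

Konnov \cite{Kon22} proposed a proximal primal-dual method for this situation. Its stepsize is bounded
away from zero and is determined by the norm of the active constraint matrix alone, hence by the maximal
vertex degree in a network. Neither the condition number $\chi$ of the constraints nor a Lipschitz
constant $L$ of $\nabla f$ is needed. However, for a general function $f$ the convergence theorem
requires a subsystem that defines $D$ and stays active permanently. Similarly, on a fixed network the
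method of \cite{LSY19} converges with stepsizes of order $1/L$, whatever the spectral gap. It is natural
to ask whether a better designed method can keep such a stepsize rule when no constraint is permanent.
If it cannot, one would like to know how large the stepsize can be.

In this paper we answer both questions for stationary linear methods. These methods have finite memory,
make one gradient or proximal evaluation per iteration, and have no tuned coefficient except the stepsize
$\alpha$. Under the normalization and the notion of convergence given in Section \ref{sc:2}, the best
possible order is
\begin{equation} \label{eq:1.1}
\alpha \asymp L^{-1}\chi^{-3/2}.
\end{equation}
First we show that gradient tracking converges whenever $\alpha\leq 1/(8L\chi^{3/2})$. The known guarantee
for this method under changing topology \cite{NOS17} allows stepsizes of order at most $L^{-1}\chi^{-2}$.
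Then we prove our main result: no stationary linear method exceeds (\ref{eq:1.1}) by more than a constant
factor depending on the method. For connected 4-regular networks of at most $m$ agents the best order is
$L^{-1}m^{-3}$. In particular, within this class the permanent subsystem cannot be dispensed with while the
stepsize rule of \cite{Kon22} is kept.

One family of networks serves for all the methods that satisfy two elementary necessary conditions.
It consists of two rings of agents sliding along each other. With $\theta\asymp 1/m\asymp\chi^{-1/2}$,
the transfer function of any such method has a pole within distance $O(\theta^{2})$ of the point $1$.
On the other hand, an exact method must cancel constant gradients, which places a zero at distance about
$\theta$ from that point. Together they produce a gain of order at least $\theta^{-3}$.


\section{The problem with changing constraints and stationary linear methods}\label{sc:2}

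Let $\mathbb{E}$ be a finite-dimensional Euclidean space. We consider the problem
\begin{equation} \label{eq:2.1}
\min_{x\in D} \to f(x), \quad D=\{x\in\mathbb{E} \ | \ Ax=b\},
\end{equation}
with solution set $D^{*}$ and optimal value $f^{*}$. At iteration $k=0,1,\ldots$ only the equations
with indices in a set $I_{k}$ are available. We write them as $A_{(k)}x=b_{(k)}$ and set
$$
H_{k}=A_{(k)}^{\top}A_{(k)}.
$$
Following \cite{Kon22}, we call $I_{k}$ basic if $A_{(k)}x=b_{(k)}$ implies $Ax=b$.
Our assumptions involve two numbers $L>0$ and $\chi\geq 1$.
\begin{enumerate}
\item[{\bf (A1)}] The function $f:\mathbb{E}\to\mathbb{R}$ is convex, its gradient is $L$-Lipschitz,
and $D^{*}\neq\varnothing$.
\item[{\bf (A2)}] Each $I_{k}$ is basic, and the nonzero eigenvalues of each $H_{k}$ lie in $[1/\chi,1]$.
\end{enumerate}
They imply $\ker H_{k}=\ker A$. No relation between different sets $I_{k}$ is assumed.

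We denote unit matrices by $E$. If $T(h)$ is a matrix whose entries are functions of a scalar $h$, then
$T(H)$ is the block matrix with blocks $T_{ij}(H)$.

\begin{definition} \label{def:2.1}
A method with stepsize $\alpha>0$ is called stationary linear if there are a number $\gamma\geq 0$ and
matrices $T(h)$, $B(h)$, $C(h)$ of sizes $\nu\times\nu$, $\nu\times 1$, $1\times\nu$ with the following
properties. They do not depend on $\alpha$, $k$, or the problem, and their entries are real rational
functions without poles on $[0,1]$. Whenever $b=0$, $I_{k}\cap I_{k+1}=\varnothing$ for all $k$, and the
method starts from the origin, its iterates satisfy
\begin{equation} \label{eq:2.2}
x^{k}=C(H_{k})s^{k}-\gamma g^{k}, \quad g^{k}=\alpha\nabla f(x^{k}), \quad
s^{k+1}=T(H_{k})s^{k}+B(H_{k})g^{k},
\end{equation}
where $s^{k}\in\mathbb{E}^{\nu}$ and $s^{0}=\mathbf{0}$. The method is called affine if the entries of
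$T$, $B$, $C$ are polynomials of degree at most one.
\end{definition}

The case $\gamma=0$ gives a gradient evaluation. For $\gamma>0$, the point $x^{k}$ is the result of a
proximal step for $\gamma\alpha f$ from $C(H_{k})s^{k}$. The number of stored vectors and the number of
multiplications by $H_{k}$ per iteration are arbitrary, but fixed. With the mixing matrix $E-H_{k}$, the
primal-dual forms of EXTRA \cite{SLWY15}, NIDS \cite{LSY19}, and DIGing \cite{NOS17} are affine stationary
linear methods; such representations are studied in \cite{SVL20}.

Relations (\ref{eq:2.2}) are imposed only when consecutive index sets are disjoint. Therefore, a method
may also store multipliers for individual constraints, provided that it erases them when the constraints
become inactive. For instance, the method of \cite{Kon22} with a fixed parameter $\lambda$, applied to the
function $(\alpha/\lambda)f$, corresponds to $\nu=\gamma=1$, $C(h)=T(h)=1-\lambda^{2}h$, and $B(h)=-1$.

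\begin{definition} \label{def:2.2}
A stepsize $\alpha$ is called admissible for $(\chi,L)$ if the iterates started from the origin satisfy
$\dist(x^{k},D^{*})\to 0$ for every problem and every sequence $\{I_{k}\}$ satisfying (A1)--(A2).
If the method is not affine, we require in addition that for each fixed problem this convergence be uniform
with respect to $\{I_{k}\}$.
\end{definition}

It will be convenient to drive the method by the increments of the gradient and to remove its redundant
variables. The latter is the standard reduction of a linear representation; see \cite{BR11}.

\begin{lemma} \label{lm:2.1}
For each stationary linear method there exist a real $d\times d$ matrix $S(h)$ and a real row $c(h)$, both
rational without poles on $[0,1]$, and a column $a\in\mathbb{R}^{d}$ such that:
\begin{description}
\item{(i)} relations (\ref{eq:2.2}) imply
\begin{equation} \label{eq:2.3}
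x^{k}=c(H_{k})y^{k}, \ \mbox{where} \ y^{k+1}=S(H_{k})y^{k}+a(g^{k+1}-g^{k}), \ y^{0}=ag^{0};
\end{equation}
\item{(ii)} if $Z$ runs over all finite products of the matrices $S(h)$, $h\in[0,1]$, including the empty
product, then the columns $Za$ span $\mathbb{R}^{d}$ and the rows $c(h)Z$, $h\in[0,1]$, span its dual.
\end{description}
\end{lemma}
{\bf Proof.} Property (i) holds for $y^{k}=(s^{k},g^{k})$ and
$$
S(h)=\begin{pmatrix} T(h) & B(h)\\ 0 & 1\end{pmatrix}, \quad c(h)=(C(h),-\gamma), \quad
a=(0,\ldots,0,1)^{\top}.
$$
With $g^{-1}=\mathbf{0}$, it is equivalent to
$$
x^{k}=\sum_{j=0}^{k}c(H_{k})S(H_{k-1})\cdots S(H_{j})\,a\,(g^{j}-g^{j-1}).
$$
Substituting the spectral decompositions of $H_{0},\ldots,H_{k}$, we see that the right-hand side depends on
$(S,c,a)$ only through the scalar functions
\begin{equation} \label{eq:2.4}
\varphi(h_{0},\ldots,h_{k})=c(h_{k})S(h_{k-1})\cdots S(h_{0})a, \quad k=0,1,\ldots
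\end{equation}
Now restrict $S$ and $c$ to the span of the columns $Za$, and pass to the quotient by the invariant subspace
on which all the rows $c(h)Z$ vanish. This preserves (\ref{eq:2.4}) and gives (ii).
\QED


\section{Primal-dual method with the stepsize of order $\chi^{-3/2}$}\label{sc:3}

The following method is gradient tracking \cite{XZSX15,DS16,NOS17,QL18}, in the version of \cite{NOS17},
written for general affine constraints. Its dual variable $u^{k}$ lies in the range of $A^{\top}$ and
aggregates the multipliers of all the constraints.

\medskip
\noindent {\bf Method (GTM).}
{\em Step 0:} Choose a point $x^{0}\in\mathbb{E}$ and a number $\alpha>0$. Set $u^{0}=\mathbf{0}$ and $k=0$.

{\em Step 1:} Receive $I_{k}$ and compute $v^{k}=\nabla f(x^{k})+u^{k}$.

{\em Step 2:} Set $x^{k+1}=x^{k}-A_{(k)}^{\top}(A_{(k)}x^{k}-b_{(k)})-\alpha v^{k}$.

{\em Step 3:} Set $u^{k+1}=u^{k}-H_{k}v^{k}$, increase $k$ by one, and return to Step 1.
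\medskip

This is an affine stationary linear method with $s^{k}=(x^{k},\alpha u^{k})$. Let $P$ be the orthogonal
projector onto the range of $A^{\top}$, and let $\bar x^{k}$ be the projection of $x^{k}$ onto $D$. We set
$$
e^{k}=x^{k}-\bar x^{k}, \quad w^{k}=Pv^{k}, \quad d^{k}=(E-P)v^{k}=(E-P)\nabla f(x^{k}).
$$
Under (A2) we have
\begin{equation} \label{eq:3.1}
\begin{array}{c}
\bar x^{k+1}=\bar x^{k}-\alpha d^{k}, \quad e^{k+1}=(E-H_{k})e^{k}-\alpha w^{k},\\[4pt]
w^{k+1}=(E-H_{k})w^{k}+P(\nabla f(x^{k+1})-\nabla f(x^{k})).
\end{array}
\end{equation}
We measure the error by
$$
U_{k}=\|e^{k}\|^{2}+8\alpha^{2}\chi^{2}\|w^{k}\|^{2}, \quad \Phi_{k}=f(\bar x^{k})-f^{*}+LU_{k}.
$$
The improvement over $\chi^{-2}$ comes from the next lemma. It bounds the displacement $H_{k}e^{k}$ by the
quantity $\langle e^{k},H_{k}e^{k}\rangle$ that the same step removes from $\|e^{k}\|^{2}$.

\begin{lemma} \label{lm:3.1}
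Let (A1)--(A2) hold and
\begin{equation} \label{eq:3.2}
0<\alpha\leq 1/(8L\chi^{3/2}).
\end{equation}
Then
\begin{equation} \label{eq:3.3}
U_{k+1}\leq \left(1-\frac{1}{4\chi}\right)U_{k}+\frac{\alpha^{2}}{8}\|d^{k}\|^{2}.
\end{equation}
\end{lemma}
{\bf Proof.} Set $q=\langle e^{k},H_{k}e^{k}\rangle$. By (A2),
$$
\|e^{k}\|^{2}\leq\chi q, \quad \|H_{k}e^{k}\|^{2}\leq q, \quad \|(E-H_{k})e^{k}\|^{2}\leq\|e^{k}\|^{2}-q.
$$
Hence (\ref{eq:3.1}) gives
\begin{align}
\|e^{k+1}\|^{2} &\leq \|e^{k}\|^{2}-q+2\alpha\sqrt{\chi q}\,\|w^{k}\|+\alpha^{2}\|w^{k}\|^{2} \nonumber\\
&\leq \|e^{k}\|^{2}-q/2+3\alpha^{2}\chi\|w^{k}\|^{2}. \label{eq:3.4}
\end{align}
Next, $\|w^{k+1}\|\leq(1-1/\chi)\|w^{k}\|+L\|x^{k+1}-x^{k}\|$, and convexity of the square yields
\begin{equation} \label{eq:3.5}
\|w^{k+1}\|^{2}\leq(1-1/\chi)\|w^{k}\|^{2}+\chi L^{2}\|x^{k+1}-x^{k}\|^{2}.
\end{equation}
Here
$$
\|x^{k+1}-x^{k}\|^{2}=\alpha^{2}\|d^{k}\|^{2}+\|H_{k}e^{k}+\alpha w^{k}\|^{2}
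\leq\alpha^{2}\|d^{k}\|^{2}+2q+2\alpha^{2}\|w^{k}\|^{2}.
$$
Multiply (\ref{eq:3.5}) by $8\alpha^{2}\chi^{2}$ and add (\ref{eq:3.4}). Since
$8\alpha^{2}L^{2}\chi^{3}\leq 1/8$, we obtain
$$
U_{k+1}\leq U_{k}-q/4-4\alpha^{2}\chi\|w^{k}\|^{2}+\alpha^{2}\|d^{k}\|^{2}/8,
$$
which implies (\ref{eq:3.3}).
\QED

\begin{theorem} \label{thm:3.1}
Let (A1)--(A2) and (\ref{eq:3.2}) hold. Then the iterates of (GTM) have the following properties:
\begin{description}
\item{(i)} the sequence $\{\Phi_{k}\}$ is non-increasing, and for $k\geq 1$
\begin{equation} \label{eq:3.6}
\Phi_{k}\leq\frac{1}{k}\left(\frac{\dist(\bar x^{0},D^{*})^{2}}{2\alpha}+12\chi\Phi_{0}\right);
\end{equation}
\item{(ii)} the sequence $\{x^{k}\}$ converges to a point of $D^{*}$, and $\dist(x^{k},D^{*})\to 0$ uniformly
with respect to $\{I_{k}\}$;
\item{(iii)} if $f(x)-f^{*}\geq 0.5\mu\dist(x,D^{*})^{2}$ on $D$ for some $\mu>0$, then
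$\Phi_{j+k}\leq\Phi_{j}/2$ for all $j\geq 0$ and $k\geq 2/(\alpha\mu)+24\chi$.
\end{description}
\end{theorem}
{\bf Proof.} We have
$$
\langle\nabla f(\bar x^{k}),d^{k}\rangle\geq\|d^{k}\|^{2}-L\|e^{k}\|\|d^{k}\|
\geq 0.75\|d^{k}\|^{2}-L^{2}U_{k}.
$$
Since $\alpha L\leq 1/(8\chi)$, the descent inequality gives
$$
f(\bar x^{k+1})\leq f(\bar x^{k})-\frac{11\alpha}{16}\|d^{k}\|^{2}+\frac{L}{8\chi}U_{k}.
$$
Adding (\ref{eq:3.3}) multiplied by $L$, we obtain
\begin{equation} \label{eq:3.7}
\Phi_{k+1}\leq\Phi_{k}-\frac{\alpha}{2}\|d^{k}\|^{2}-\frac{L}{8\chi}U_{k}.
\end{equation}
Fix $x^{*}\in D^{*}$ and set $r_{k}=\|\bar x^{k}-x^{*}\|^{2}$. Convexity and the descent inequality, both at
$x^{k}$, give
$$
\langle d^{k},\bar x^{k}-x^{*}\rangle=\langle\nabla f(x^{k}),\bar x^{k}-x^{*}\rangle
\geq f(\bar x^{k})-f^{*}-0.5L\|e^{k}\|^{2}\geq\Phi_{k}-1.5LU_{k}.
$$
Together with (\ref{eq:3.7}) this yields
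\begin{align}
r_{k+1} &\leq r_{k}-2\alpha\Phi_{k}+3\alpha LU_{k}+\alpha^{2}\|d^{k}\|^{2} \nonumber\\
&\leq r_{k}-2\alpha\Phi_{k}+24\alpha\chi(\Phi_{k}-\Phi_{k+1}). \label{eq:3.8}
\end{align}
Summation and monotonicity of $\{\Phi_{k}\}$ give $r_{k}+2\alpha k\Phi_{k}\leq r_{0}+24\alpha\chi\Phi_{0}$,
which proves (i).

The last bound also keeps all the points $\bar x^{k}$ in a compact subset of $D$ that does not depend on
$\{I_{k}\}$. Hence (\ref{eq:3.6}) implies the uniform convergence in (ii). By (\ref{eq:3.8}), the sequence
$\{r_{k}+24\alpha\chi\Phi_{k}\}$ is non-increasing for every $x^{*}\in D^{*}$. Taking for $x^{*}$ a limit point
of $\{\bar x^{k}\}$, we conclude that $x^{k}\to x^{*}$. Finally, the summation may start from any index $j$,
and in case (iii) we have $\dist(\bar x^{j},D^{*})^{2}\leq 2\Phi_{j}/\mu$. This proves (iii).
\QED


\section{Stepsize bound for multi-agent optimization problems}\label{sc:4}

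We now show that the order of (\ref{eq:3.2}) cannot be improved by any stationary linear method. It suffices
to consider $m$ agents with scalar variables, so that $\mathbb{E}=\mathbb{R}^{m}$ and
$$
f(x)=\sum_{i=1}^{m}f_{i}(x_{i}), \quad D=\{x \ | \ x_{1}=\dots=x_{m}\}.
$$
Each pair $\{i,j\}$ of agents is associated with the equation $(x_{i}-x_{j})/\sqrt{8}=0$. Then $I_{k}$ is the
edge set of a graph, and $8H_{k}$ is its Kirchhoff matrix. We use the following assumptions.
\begin{enumerate}
\item[{\bf (B1)}] Each $f_{i}$ is a polynomial of degree at most two with $0\leq f_{i}''\leq L$, and
$D^{*}\neq\varnothing$.
\item[{\bf (B2)}] Each $I_{k}$ is the edge set of a connected 4-regular graph.
\end{enumerate}
The nonzero eigenvalues of the Kirchhoff matrix of such a graph are at most $8$ and at least
$2-2\cos(\pi/m)\geq 4/m^{2}$; see \cite{Fie73}. Hence (B1)--(B2) imply (A1)--(A2) with $\chi=2m^{2}$.
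Since the graphs are regular, any rule that assigns edge weights from the vertex degrees only rescales
$H_{k}$, and so it is covered by Definition \ref{def:2.1}.

Given $L$, we say that $\alpha$ is {\em admissible for $m$ agents} if the requirements of Definition
\ref{def:2.2} hold for the problems and sequences that satisfy (B1)--(B2) and have at most $m$ agents.

We fix a stationary linear method and its representation from Lemma \ref{lm:2.1}. All the constants below may
depend on this method, but not on $m$, $\alpha$, or $L$. We write $\hat\xi(z)=\sum_{k\geq 0}\xi^{k}z^{-k}$ for
the transform of a sequence $\{\xi^{k}\}$. Let us introduce two conditions on the method.
\begin{enumerate}
\item[{\bf (C1)}] The function $\psi(z)=(z-1)c(0)(zE-S(0))^{-1}a$ has a pole at $z=1$, of some order $p\geq 1$.
\item[{\bf (C2)}] Every finite product of the matrices $S(h)$, $h\in[0,1]$, has spectral radius at most $1$,
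and $S(1/2)$ has spectral radius less than $1$.
\end{enumerate}

\begin{proposition} \label{pro:4.1}
Suppose that for every $m$ there are $L>0$ and a stepsize admissible for $m$ agents. Then (C1) and (C2) hold.
\end{proposition}
{\bf Proof.} {\em Test graphs.} Let $N\geq 4$ be a power of two. We place the agents at the residues modulo
$8N$ and set $u_{i}=\cos(2\pi i/N)$; the vector $u$ is orthogonal to $D$. For odd residues $q\neq\pm q'$, join
each $i$ to $i\pm q$ and $i\pm q'$. This graph is connected and 4-regular, and $u$ is an eigenvector of its
matrix $H$ with the eigenvalue
$$
h=\left(2-\cos(2\pi q/N)-\cos(2\pi q'/N)\right)/4.
$$
Denote by $\mathcal{H}_{N}$ the finite set of these eigenvalues. We call its elements letters, and finite or
infinite sequences of them words. The value $h$ depends only on $q$ and $q'$ modulo $N$, so there are eight
choices for each of $q$, $q'$. Avoiding the edges of a given previous graph excludes four residues, and the
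condition $q'\neq\pm q$ excludes two more. Hence every word is realized by a sequence of graphs with
$I_{k}\cap I_{k+1}=\varnothing$. Replacing one or both of $q$, $q'$ by $N/2-q$, $N/2-q'$ shows that
$\mathcal{H}_{N}$ contains $1/2$ and is symmetric about it. Also, $\mathcal{H}_{N}$ becomes dense in $[0,1]$ as
$N\to\infty$.

{\em Condition (C1).} Take any of these sequences of graphs, an admissible $\alpha$, and
$f_{i}(x_{i})=0.5L(x_{i}-1)^{2}$ for all $i$. Then $x^{k}$ and $g^{k}$ have equal coordinates, and we identify
them with scalars. From (\ref{eq:2.3}) we have $\hat x=\psi\hat g$. Since $x^{k}=1+g^{k}/(\alpha L)$, it
follows that
\begin{equation} \label{eq:4.1}
\left(\psi(z)-\frac{1}{\alpha L}\right)\hat g(z)=\frac{z}{z-1}.
\end{equation}
As $g^{k}\to 0$, we have $(z-1)\hat g(z)\to 0$ when $z\downarrow 1$. This gives (C1).

{\em Condition (C2).} Let $N$ be so large that there are at least three letters and that property (ii) of
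Lemma \ref{lm:2.1} holds with $\mathcal{H}_{N}$ in place of $[0,1]$. By continuity, this is true for all large
$N$. In the rest of the proof, products are formed from the matrices $S(h)$, $h\in\mathcal{H}_{N}$. We will
show that they have spectral radius at most $1$ and that $S(1/2)^{k}\to 0$. Letting $N\to\infty$ then gives
(C2).

Take $f(x)=\langle u,x\rangle$. Then $D^{*}=D$ and $x^{k}=\alpha\varphi(h_{0},\ldots,h_{k})u$, hence
\begin{equation} \label{eq:4.2}
\varphi(h_{0},\ldots,h_{k})\to 0 \quad \mbox{along every infinite word}.
\end{equation}
If the method is not affine, this convergence is uniform. Then $c(h)Z''Z^{k}Z'a\to 0$ for all products $Z$,
$Z'$, $Z''$ and all letters $h$. Property (ii) gives $Z^{k}\to 0$, and both claims follow.

Now let the method be affine, so that $S$ and $c$ are affine in $h$. Let $V$ be the subspace of all
$y\in\mathbb{R}^{d}$ whose orbit $\{Zy\}$ is bounded. It is invariant, and the products are uniformly bounded
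on it. Suppose that $a\notin V$. If $y\notin V$, then $S(h)y\in V$ for at most one letter $h$. Indeed,
otherwise this would hold for all the letters by affinity, and $y$ would belong to $V$. Call a word good for
$y$ if the states generated by it from $y$ all remain outside $V$. We make two observations for $y\notin V$.

First, good words lead from $y$ to states of arbitrarily large norm. Otherwise the states outside $V$ in the
orbit of $y$ would be bounded. So would be the states at which the orbit first enters $V$, and hence the whole
orbit.

Second, there is a good word with $|c(h_{j})S(h_{j-1})\cdots S(h_{0})y|\geq\beta\|y\|$, where $\beta>0$ does not
depend on $y$. In fact, property (ii) gives a word of bounded length satisfying an inequality of this form. We
scan it from the first letter to the last. If the current letter leads into $V$, we write it as an affine
combination of two other letters, and replace it by the one that gives the larger modulus. The expression is
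affine in each letter, so each replacement loses at most a fixed factor.

Applying these two observations alternately, starting from $a$, we obtain an infinite word along which
$\varphi$ is unbounded. This contradicts (\ref{eq:4.2}). Hence $a\in V$, so $V=\mathbb{R}^{d}$ and all the
products are uniformly bounded.

Finally, fix an initial word with product $Z'$ and continue it by independent letters uniformly distributed in
$\mathcal{H}_{N}$. By (\ref{eq:4.2}) and dominated convergence, the expectation of $|\varphi|$ tends to zero.
This remains true after conditioning on prescribed values of a fixed number of final letters, since that event
has a fixed positive probability. The mean of $S(h)$ is $S(1/2)$, therefore $c(h)Z''S(1/2)^{k}Z'a\to 0$ for all
$h$, $Z'$, $Z''$. By property (ii), $S(1/2)^{k}\to 0$.
\QED

We now describe the sliding network. Let $N\geq 4$ be a power of two, $m=4N$, and $\theta=\pi/N$. The agents
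are the pairs $(i,r)$, where $i$ is a residue modulo $2N$ and $r\in\{1,2\}$ is the number of the ring. Set
$q_{k}=1$ for even $k$ and $q_{k}=N+1$ for odd $k$. At iteration $k$ we join
\begin{equation} \label{eq:4.3}
(i,r) \ \mbox{to} \ (i\pm q_{k},r), \qquad (i,1) \ \mbox{to} \ (i+k,2) \ \mbox{and} \ (i+k+N,2).
\end{equation}
These graphs are connected and 4-regular, their sequence has period $N$, and consecutive graphs have no common
edge.

Define the maps $J_{k}:\mathbb{C}^{2}\to\mathbb{C}^{m}$ by
$$
(J_{k}\xi)_{(i,1)}=\xi_{1}e^{\ii(2i+k)\theta}, \quad (J_{k}\xi)_{(i,2)}=\xi_{2}e^{\ii(2i-k)\theta},
$$
where $\ii$ is the imaginary unit. The two ends of each edge between the rings have the same phase, whereas the
phases of neighbours within a ring differ by $\pm 2\theta$. Therefore,
$$
J_{k+1}=J_{k}R, \quad H_{k}J_{k}=J_{k}M,
$$
where
$$
R=\begin{pmatrix} e^{\ii\theta} & 0\\ 0 & e^{-\ii\theta}\end{pmatrix}, \quad
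M=\frac{\sin^{2}\theta}{2}\,E+\frac{1}{4}\begin{pmatrix} 1 & -1\\ -1 & 1\end{pmatrix}.
$$
The matrix $M$ has the eigenvectors $e_{\pm}=(1,\pm 1)^{\top}/\sqrt{2}$ with the eigenvalues
$h_{+}=0.5\sin^{2}\theta$ and $h_{-}=1/2+h_{+}$.

Suppose that $g^{k}=J_{k}\eta^{k}$ in (\ref{eq:2.3}). Then $y^{k}=J_{k}\tilde y^{k}$ blockwise and
$x^{k}=J_{k}\xi^{k}$, where
$$
\xi^{k}=c(M)\tilde y^{k}, \quad R\tilde y^{k+1}=S(M)\tilde y^{k}+a(R\eta^{k+1}-\eta^{k}), \quad
\tilde y^{0}=a\eta^{0}.
$$
Here $R$ acts on each of the $d$ blocks of $\tilde y^{k+1}$. This recursion has constant coefficients, and
passing to transforms gives
\begin{equation} \label{eq:4.4}
\hat\xi=\Psi\hat\eta, \quad \Psi(z,\theta)=c(M)\left(zR-S(M)\right)^{-1}a\,(zR-E).
\end{equation}
We regard the $2\times 2$ matrix $\Psi$ as a function of two complex variables near $(1,0)$.

\begin{lemma} \label{lm:4.1}
Let (C2) hold. Then there is $\rho>0$ such that, for $\sigma=z-1$,
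\begin{equation} \label{eq:4.5}
\Psi(z,\theta)=\sum_{j\geq 0, \ j+2l\geq-2d}\Psi_{jl}\,\theta^{j}\sigma^{l} \quad \mbox{if} \
|\theta|^{2}/\rho^{2}<|\sigma|<\rho^{2},
\end{equation}
and $zR-S(M)$ is invertible in this domain. After the substitution $\sigma=\omega^{2}$, $\theta=\omega\tau$ and
multiplication by $\omega^{2d}$, the sum becomes a power series that converges for $|\omega|,|\tau|<\rho$.
\end{lemma}
{\bf Proof.} Choose a basis of $\mathbb{C}^{d}$ in which all the matrices $S(h)$ are block triangular and each
family of diagonal blocks is irreducible. Let $S'(h)$ be one such family. We apply the classical trace
argument. By Burnside's theorem \cite{RR00}, the products of an irreducible family of complex matrices,
including the empty product, span the full matrix algebra. Choose a basis $\{Z_{i}\}$ among the products of the
matrices $S'(h)$. By (C2), $|{\rm tr}\,(S'(0)^{k}Z_{i})|\leq d$ for all $k$ and $i$, so the powers of $S'(0)$ are
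bounded. Hence the eigenvalue $1$ of $S'(0)$, if present, is semisimple, and
\begin{equation} \label{eq:4.6}
\|(zE-S'(0))^{-1}\|=O(1/|\sigma|) \quad \mbox{as} \ \sigma\to 0.
\end{equation}

The matrix $zR-S(M)$ is also block triangular. In the basis $e_{+}$, $e_{-}$, its diagonal block corresponding
to $S'$ is
$$
\begin{pmatrix}
z\cos\theta\,E-S'(h_{+}) & \ii z\sin\theta\,E\\
\ii z\sin\theta\,E & z\cos\theta\,E-S'(h_{-})
\end{pmatrix}.
$$
By (C2), the lower right entry has a bounded inverse near $(z,\theta)=(1,0)$. Its Schur complement equals
$zE-S'(0)+O(|\theta|^{2})$. Due to (\ref{eq:4.6}), for small $\rho$ the block is invertible in the domain of
(\ref{eq:4.5}), and its inverse is $O(1/|\sigma|)$. There are at most $d$ diagonal blocks, hence
$\Psi=O(|\sigma|^{-d})$ in this domain.

It follows that $\omega^{2d}\Psi(1+\omega^{2},\omega\tau)$ is holomorphic and bounded for $0<|\omega|<\rho$,
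$|\tau|<\rho$, so it extends holomorphically to the whole bidisc. It does not change when both $\omega$ and
$\tau$ change sign. Therefore, its Taylor series contains only monomials of the form
$\omega^{2d}\omega^{j+2l}\tau^{j}=\omega^{2d}\theta^{j}\sigma^{l}$ with integer $l$.
\QED

We call $j+2l$ the weight of the term $\Psi_{jl}\theta^{j}\sigma^{l}$. The next proposition is the source of
the exponent $3/2$.

\begin{proposition} \label{pro:4.2}
Let (C1)--(C2) hold, and let $-n$ be the least weight of a nonzero term in (\ref{eq:4.5}). Among the nonzero
terms of this weight, let $G\theta^{j}\sigma^{-t}$ be the one with the least $j$. Then:
\begin{description}
\item{(i)} $n\geq 2p+1$;
\item{(ii)} there exist a matrix $Q={\rm diag}(1,\varepsilon)$ with $\varepsilon\in(0,1]$ and a number
$\zeta_{*}$ with ${\rm Re}\,\zeta_{*}>0$ such that $\zeta_{*}^{t}$ is an eigenvalue of $GQ$.
\end{description}
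\end{proposition}
{\bf Proof.} For $\theta=0$, (\ref{eq:4.4}) and (C2) show that $\Psi(z,0)-\psi(z)e_{+}e_{+}^{\top}$ is
holomorphic at $z=1$. Hence $\Psi_{0l}=0$ for $l<-p$, and $\Psi_{0,-p}\,e_{1}\neq\mathbf{0}$, where
$e_{1}=(1,0)^{\top}$.

Now take $z=e^{-\ii\theta}$ with $\theta\downarrow 0$. Then $|\sigma|\sim\theta$, so these points lie in the
domain of (\ref{eq:4.5}), and $|\omega|\sim|\tau|\sim\theta^{1/2}$. Since $(zR-E)e_{1}=\mathbf{0}$, we have
\begin{equation} \label{eq:4.7}
\Psi(e^{-\ii\theta},\theta)e_{1}=\mathbf{0}.
\end{equation}
The term $\theta^{j'}\sigma^{l}$ has total degree $2(j'+l)$ in $(\omega,\tau)$. If all the nonzero terms with
$j'\geq 1$ satisfied $j'+l>-p$, the left-hand side of (\ref{eq:4.7}) would be equal to
$\sigma^{-p}\Psi_{0,-p}\,e_{1}+O(\theta^{1-p})$, which is not zero for small $\theta$. Hence some nonzero term
has $j'\geq 1$ and $l\leq-p-j'$. Its weight is at most $-2p-j'\leq-2p-1$, and (i) is proved.

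The terms that do not contain $\theta$ have weight at least $-2p$. Therefore $j\geq 1$ and $t=(n+j)/2\geq 2$,
and $t=2$ is possible only if $j=1$.

Next we use two symmetries. Interchanging the coordinates of $\mathbb{C}^{2}$ preserves $M$ and replaces
$\theta$ by $-\theta$ in $R$. For real $z$ and $\theta$, complex conjugation in (\ref{eq:4.4}) has the same
effect. Since $M$ is even in $\theta$, we obtain
$$
G_{22}=(-1)^{j}G_{11}, \quad G_{21}=(-1)^{j}G_{12}, \quad \overline{G}=(-1)^{j}G.
$$
Let $\Omega=\{\zeta^{t} \ | \ {\rm Re}\,\zeta>0\}$. This open set is $\mathbb{C}\setminus\{0\}$ for $t\geq 3$ and
$\mathbb{C}\setminus(-\infty,0]$ for $t=2$. If $G_{11}\neq 0$, then $G_{11}\in\Omega$, because $G_{11}$ is purely
imaginary when $t=2$. For small $\varepsilon>0$ the matrix $GQ$ has an eigenvalue near $G_{11}$, hence in
$\Omega$. If $G_{11}=0$, then $G_{22}=0$ and $G_{12}G_{21}\neq 0$. So $G$ has two nonzero eigenvalues of
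opposite signs. At least one of them lies in $\Omega$, and we take $\varepsilon=1$.
\QED

\begin{theorem} \label{thm:4.1}
Suppose that a stationary linear method satisfies (C1)--(C2). Then there exist $\Gamma$, $m_{0}$, and
$\varepsilon\in(0,1]$, depending only on the method, with the following property. Let $m\geq m_{0}$ be a power
of two and
$$
\alpha L\geq\Gamma m^{-2p-1}.
$$
Then there are quadratic functions $f_{i}$ with $\varepsilon L'\leq f_{i}''\leq L'$, for some $L'\in(0,L]$, such
that on the periodic sequence of graphs (\ref{eq:4.3})
$$
\limsup_{k\to\infty}\|x^{k}\|^{1/k}>1.
$$
\end{theorem}
{\bf Proof.} Take $n$, $t$, $G$, $Q$, and $\zeta_{*}$ from Proposition \ref{pro:4.2}. By Lemma \ref{lm:4.1},
\begin{equation} \label{eq:4.8}
\lim_{\theta\to 0}\theta^{n}\Psi(1+\theta^{2}\zeta,\theta)=\Psi_{*}(\zeta):=\sum_{j+2l=-n}\Psi_{jl}\zeta^{l}
\end{equation}
locally uniformly for $|\zeta|>\rho^{-2}$, and $\Psi_{*}(\zeta)=G\zeta^{-t}+O(|\zeta|^{-t-1})$ at infinity.
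Hence, as $\Lambda\to+\infty$,
$$
\det\left(E-\Lambda^{t}\Psi_{*}(\Lambda\zeta)Q\right)\to\det\left(E-\zeta^{-t}GQ\right)
$$
uniformly near $\zeta_{*}$, which is an isolated zero of the limit. By Hurwitz's theorem we can fix $\Lambda$ so
that $\det(E-\Lambda^{t}\Psi_{*}(\zeta)Q)$ has an isolated zero with ${\rm Re}\,\zeta>0$ and $|\zeta|>\rho^{-2}$.
Set
$$
\delta=\Lambda^{t}\theta^{n}.
$$
By (\ref{eq:4.8}) and Hurwitz's theorem again, for every small $\theta>0$ the function
$\det(E-\delta\Psi(z,\theta)Q)$ has an isolated zero $z_{0}=1+\theta^{2}\zeta_{0}$ with ${\rm Re}\,\zeta_{0}>0$,
at which $\Psi$ is holomorphic. In particular, $|z_{0}|>1$.

Now let $\theta=\pi/N=4\pi/m$ with $m$ large. Since $n\geq 2p+1$, we have $\delta\leq\Gamma m^{-2p-1}$ for
$\Gamma=\Lambda^{t}(4\pi)^{2p+1}$, hence $L'=\delta/\alpha\leq L$. Given $\ell\in\mathbb{R}^{2}$, define the cost
of agent $(i,r)$ by
$$
\alpha f_{(i,r)}(x)=0.5\,\delta Q_{rr}x^{2}+\ell_{r}\cos(2i\theta)\,x.
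$$
The iterates depend linearly, with real coefficients, on the linear terms of these costs. We may therefore
replace $\cos(2i\theta)$ by $e^{2\ii i\theta}$ and take real parts afterwards. The vector of linear terms then
becomes $J_{0}\ell=J_{k}R^{-k}\ell$. The common range of the maps $J_{k}$ is invariant under all $H_{k}$ and
under the Hessian of $f$. Hence the complex iterates are $J_{k}\xi^{k}$, and $g^{k}=J_{k}\eta^{k}$ with
$\eta^{k}=\delta Q\xi^{k}+R^{-k}\ell$. These sequences grow at most exponentially, and (\ref{eq:4.4}) gives, for
large $|z|$,
\begin{equation} \label{eq:4.9}
\hat\xi(z)=(E-\delta\Psi Q)^{-1}\Psi\,\left(E-z^{-1}R^{-1}\right)^{-1}\ell.
\end{equation}
The matrix
$$
(E-\delta\Psi Q)^{-1}=E+\delta(E-\delta\Psi Q)^{-1}\Psi Q
$$
has a pole at $z_{0}$, hence so does $(E-\delta\Psi Q)^{-1}\Psi$. The last matrix factor in (\ref{eq:4.9}) is
holomorphic and invertible at $z_{0}$. Consequently, the rational function $\hat\xi$ has a pole at $z_{0}$ for
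$\ell=(1,0)^{\top}$ or for $\ell=(0,1)^{\top}$. For this $\ell$ we obtain $\limsup\|\xi^{k}\|^{1/k}\geq|z_{0}|>1$.
Finally, $\sum_{i}e^{4\ii i\theta}=0$, so the real iterates satisfy
$$
\|x^{k}\|^{2}=\|{\rm Re}\,J_{k}\xi^{k}\|^{2}=N\|\xi^{k}\|^{2}.
$$
This completes the proof.
\QED

We can now state the main result.

\begin{theorem} \label{thm:4.2} \hfill
\begin{description}
\item{(i)} For each stationary linear method there are constants $\Gamma$, $m_{0}$, and $\chi_{0}$ such that the
following holds for every $L>0$. If $m\geq m_{0}$, every stepsize admissible for $m$ agents satisfies
$\alpha\leq\Gamma/(Lm^{3})$. If $\chi\geq\chi_{0}$, every stepsize admissible for $(\chi,L)$ satisfies
$\alpha\leq\Gamma/(L\chi^{3/2})$.
\item{(ii)} For (GTM), every stepsize $\alpha\leq 1/(23Lm^{3})$ is admissible for $m$ agents, and every stepsize
$\alpha\leq 1/(8L\chi^{3/2})$ is admissible for $(\chi,L)$.
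\end{description}
\end{theorem}
{\bf Proof.} If (C1) or (C2) fails, then by Proposition \ref{pro:4.1} no stepsize is admissible for $m$ agents
once $m$ is large, whatever $L$ is. Otherwise we apply Theorem \ref{thm:4.1} with the largest power of two not
exceeding $m$. After enlarging $\Gamma$, we find that every admissible stepsize satisfies
\begin{equation} \label{eq:4.10}
\alpha L\leq\Gamma m^{-2p-1}\leq\Gamma m^{-3}.
\end{equation}
A stepsize admissible for $(\chi,L)$ is admissible for $\lfloor\sqrt{\chi/2}\rfloor$ agents, which gives the
second bound in (i). Part (ii) follows from Theorem \ref{thm:3.1}, since $8\cdot 2^{3/2}<23$.
\QED

\begin{corollary} \label{cor:4.1}
Take any stationary linear method and any stepsize $\alpha>0$.
\begin{description}
\item{(i)} For each $L>0$, this stepsize is not admissible for $m$ agents if $m$ is large enough.
\item{(ii)} For each $m\geq m_{0}$, where $m_{0}$ does not depend on $\alpha$, this stepsize is not admissible
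for $m$ agents if $L$ is large enough.
\end{description}
\end{corollary}

Part (i) excludes network-independent stepsizes. Part (ii) concerns the class of all convex functions, which is
the setting of \cite{Kon22}. There, no constant stepsize is sufficient even if the method uses proximal steps
and the number of agents is known. The stepsize bound also limits the speed on the easiest problems.

\begin{corollary} \label{cor:4.2}
For each stationary linear method there are constants $\Gamma'$ and $m_{1}$ with the following property. Let
$m\geq m_{1}$, let $\alpha$ be admissible for $m$ agents, and let $f_{i}(x_{i})=0.5L(x_{i}-1)^{2}$ for all $i$.
Then, on any sequence of graphs satisfying (B2) and $I_{k}\cap I_{k+1}=\varnothing$,
$$
\limsup_{k\to\infty}\dist(x^{k},D^{*})^{1/k}\geq 1-\Gamma' m^{-5/2}.
$$
\end{corollary}
{\bf Proof.} As above, we may suppose that (C1)--(C2) and (\ref{eq:4.10}) hold, so that $\alpha L\to 0$ as
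$m\to\infty$. Let $\psi(z)\sim\psi_{0}(z-1)^{-p}$ as $z\to 1$. The equation $\alpha L\psi(z)=1$ then has $p$
roots near $1$, for which the numbers $z-1$ are asymptotic to the $p$-th roots of $\alpha L\psi_{0}$. By
(\ref{eq:4.1}), they are poles of $\hat g$. If $p\geq 3$, one of them has ${\rm Re}\,z>1$ for large $m$, which
contradicts admissibility. Hence $p\leq 2$, and (\ref{eq:4.10}) shows that these poles lie within distance
$O(m^{-2-1/p})=O(m^{-5/2})$ of $1$.
\QED

In terms of $\chi=2m^{2}$, Corollary \ref{cor:4.2} gives a time constant of order at least $\chi^{5/4}$.
Thus tuning the stepsize alone cannot reach the linear dependence on $\chi$, which is optimal under changing
topology for smooth strongly convex problems \cite{KGRG21} and for non-smooth problems \cite{KBGF24}. The
methods of those papers, like the accelerated gradient tracking of \cite{LL21}, tune further coefficients or
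the number of exchanges per iteration. Their lower bounds count communication rounds and do not restrict the
stepsize. Faster rates are available if the network varies slowly; see \cite{DNY26}.

For a fixed graph, the dependence of gradient tracking on the spectral gap was improved in \cite{KLS21}, where
the smallest eigenvalue of the mixing matrix also plays a role. Theorem \ref{thm:3.1} relies on the symmetry and
positive semidefiniteness of $E-H_{k}$, whereas \cite{NOS17} also treats nonsymmetric matrices and jointly
connected graphs. The description of optimization methods as linear systems with an integrator is taken from
\cite{LRP16,SVL20}; the latter work gives numerical convergence certificates for particular methods under
changing topology. An impossibility theorem for a whole class of methods with one evaluation per function was
proved in \cite{Ryu20} for a different question, the memory of resolvent splittings.

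Let us finally indicate the limits of the negative results. They do not cover methods with several evaluations
of $f$ per iteration, methods that keep separate multipliers for inactive constraints, or methods with variable
or adaptive coefficients, such as the diminishing stepsize schemes of \cite{NO15}. For methods that are not
affine, the uniformity required in Definition \ref{def:2.2} was used only to obtain (C2), and we do not know
whether it can be dropped.


\end{document}
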